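\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{policy}{Policy}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\qed{\hfill$\blacksquare$}

\begin{document}

\title{A falling-token proof that the threshold policy\\
finds the constrained shortest paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the threshold policy of Rosset, Pesenti and Blanchini, in
which tokens enter a network one at a time and cross an arc when the
difference between the buffers at its ends exceeds its cost. If the costs
are integers, all circuits have positive length and each source can reach
a sink, then all but finitely many tokens reach a closest sink by a
shortest path, from any initial state. We give a short proof of this
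theorem. When the buffers are viewed as stacks, a token always falls by
at least the length that it travels, and this one inequality gives
stabilization, optimality and a sharp bound on the number of tokens left
in the network. The proof also covers a budget on a secondary integer
cost with no negative circuits.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} setting of this work is a finite directed network
with integer arc costs, crossed by \emph{tokens} that enter at
\emph{sources} and leave at \emph{sinks}. Each node $i$ has a buffer with
$x_i$ tokens, and it can pass one of them along an arc $(i,j)$ of cost
$\gamma_{ij}$ when
$$x_i-x_j>\gamma_{ij}.$$
A new token enters only after all movement has ended.

The main result of Rosset, Pesenti and Blanchini
\cite[Theorem~4]{RPB} is that, if all circuits have positive length, a
token entering a network at rest travels along a shortest path, and can
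leave only at a closest sink. Their Theorems~1--3 add that the network
does come to rest and that, if each source can reach a sink, all new
tokens eventually leave. Their Theorem~6 extends the conclusion to paths
with a budget on a secondary cost that has no negative circuits.

The convergence proofs in \cite{RPB} follow the total number of tokens in
the network. We follow a single token. View each buffer as a stack. A
token leaving $i$ starts at height $x_i$ and lands at height $x_j+1$, so
the threshold rule says that \emph{a token may cross an arc only if it
falls by at least the cost of the arc}. We use this fact three times:
\begin{itemize}
\item a token loses height on every circuit and cannot fall below a fixed
floor, so all movement ends;
\item in a network at rest, no path is shorter than the drop between its
ends, so the path of the token is a shortest one;
\item new tokens enter at bounded heights, so there are only finitely
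many places in which they can stop.
\end{itemize}

This removes from the argument of \cite{RPB}: i) the estimate of the
token count by anti-arborescences, together with its extension to several
sinks; ii) the two limit arguments for that count; iii) the separate
well-posedness theorem. The classification of the circuits of the
expanded network is not needed either. We keep two elementary steps of
\cite{RPB}, namely summing arc inequalities along a walk and deleting a
circuit from a feasible walk. No outside result is used.

The shorter proof also closes two gaps. The estimate in \cite{RPB} can
fail when some node cannot reach a sink, which is common in the
constrained problem. Moreover, a constant token count does not imply that
the tokens have stopped. In particular, the numerical bound in
\cite[Theorem~2]{RPB} is false as stated. We replace it by a sharp bound
on the number of tokens that stop, and we recover the original formula
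when every node can reach a sink and the upper bound on the costs is
non-negative.

\subsection{Related works}

The policy and the theorem are due to \cite{RPB}. The problem is also
treated in the thesis \cite{Ros}; our comparisons refer to the text of
\cite{RPB} only. An earlier decentralized control, which concentrates a
continuous flow on a shortest path, is given in \cite{Bla}.

Token heights are a known tool in \emph{load balancing} \cite{Gho}. The
argument closest to ours is that of Feuilloley, Hirvonen and Suomela
\cite[Section~1.3]{FHS}. For an undirected graph with unit thresholds,
non-negative loads and no sources or sinks, they note that the top token
loses height at each move, and so moves a bounded number of times. We
borrow this idea. In our setting a token can climb, since costs can be
negative, and the stacks have no bottom, so a floor has to be supplied.
We also use heights to handle the injections.

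The certificate of optimality is the classical \emph{complementary
slackness} condition for shortest paths. The auction algorithm of
Bertsekas \cite{Ber} maintains this condition while it raises node
prices, and terminates because the prices cannot rise indefinitely.
Increasing estimates bounded by the true distances also underlie Korf's
learning real-time search \cite{Kor}. Our count of the stopped tokens is
of the same kind. Finally, indexing nodes by the resource spent is the
standard dynamic programming approach to \emph{constrained shortest
paths} \cite{Jok}.

Section~\ref{sec:def} fixes the model. Sections~\ref{sec:unc}
and~\ref{sec:con} state the results without and with the constraint.
Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:end}
concludes. The Appendix contains all the proofs.

\section{Definitions and Problem statement}\label{sec:def}

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network with $n$
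nodes and with disjoint non-empty sets $\mathcal S$ of sources and
$\mathcal T$ of sinks. An arc $(i,j)$ carries a \emph{cost}
$\gamma_{ij}\in\mathbb Z$ and, in the \emph{constrained} system, a
\emph{secondary cost} $\sigma_{ij}\in\mathbb Z$. Since a token is removed
as soon as it reaches a sink, we let no arc leave a sink (see
Remark~\ref{rem:sinks}).

A \emph{walk} is a finite sequence of nodes, each joined to the next by
an arc; a single node is allowed. It is a \emph{path} if no node is
repeated, a \emph{circuit} if its only repetition is that it ends where
it starts, and \emph{outgoing} if it ends at a sink. Its \emph{length}
$L(p)$ and \emph{secondary cost} $C(p)$ are the sums of $\gamma$ and of
$\sigma$ over its arcs. Given an integer $C_{max}\ge0$, a walk is
\emph{feasible} if each of its initial parts, itself included, has
secondary cost at most $C_{max}$.

\begin{problem}\label{pr}
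Show that, under the threshold policy, all but finitely many of the
tokens injected at the sources follow a shortest outgoing path or, in the
constrained system, a shortest feasible outgoing path.
\end{problem}

We work under the following hypotheses, all taken from \cite{RPB}.

\begin{assumption}\label{as:net}
Each source has an outgoing path, and each circuit has positive length.
In the constrained system, each source has a feasible outgoing path, and
each circuit also has non-negative secondary cost.
\end{assumption}

\begin{assumption}\label{as:time}
Transitions occur one at a time, in any order, as long as some transition
is permitted. Tokens are injected one at a time, and only when no
transition is permitted.
\end{assumption}

Deleting a circuit from a walk shortens it. Hence closed walks with at
least one arc have positive length, and shortest walks are paths. We
write $d_{ij}$ for the least length of a walk from $i$ to $j$, with
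$d_{ij}=+\infty$ if there is none, and we set
$D_i=\min_{t\in\mathcal T}d_{it}$.

\section{The unconstrained problem}\label{sec:unc}

A \emph{state} is a vector $x\in\mathbb Z^n$ that vanishes at the sinks.
It counts all the tokens, including the one that is moving. Let $e_i$ be
the $i$th unit vector if $i\notin\mathcal T$, and let $e_i=0$ if
$i\in\mathcal T$. An injection at $i$ changes $x$ into $x+e_i$.

\begin{policy}[Threshold policy \cite{RPB}]\label{pol}
A transition along $(i,j)\in\mathcal A$ is permitted when
$x_i-x_j>\gamma_{ij}$, that is, when
\begin{equation}\label{eq:rule}
\gamma_{ij}\le x_i-(x_j+1).
\end{equation}
It changes $x$ into $x-e_i+e_j$.
\end{policy}

In \cite{RPB} the moving token is counted separately, so that the same
rule reads $x_i+1-x_j>\gamma_{ij}$.

\begin{definition}[Admissibility]
A state is \emph{admissible} if it permits no transition, that is, if
$x_i-x_j\le\gamma_{ij}$ on every arc.
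\end{definition}

\begin{definition}[Height]
The buffer of a node $i\notin\mathcal T$ is a stack with one token at
each integer \emph{height} $h\le x_i$. A transition moves the top token.
A token arriving at $j$, by transition or by injection, lands at height
$x_j+1$. At a sink it lands at height $1$ and is then removed.
\end{definition}

Heights are only bookkeeping and do not affect the state. The stacks
extend downwards without end to accommodate negative states, which
\cite[Remark~3]{RPB} describes by virtual tokens.

\begin{lemma}[Tokens fall]\label{lem}
If a token travels along a walk $p$ from height $h$ to height $h'$, then,
whatever the other tokens do,
\begin{equation}\label{eq:fall}
L(p)\le h-h'.
\end{equation}
So, under Assumption~\ref{as:net}, it can return to a node only at a
strictly lower height. On the other hand, an admissible state $x$
satisfies, for all nodes $i,j$,
\begin{equation}\label{eq:adm}
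x_i-x_j\le d_{ij},\qquad x_i\le D_i.
\end{equation}
\end{lemma}

\subsection{Main result: optimality of the paths}

We call an injected token \emph{lost} if it stops at a node that is not a
sink. For each node $j$ let
$$b_j=\min\Big\{D_j,\ 1+\max_{s\in\mathcal S}\,(D_s-d_{sj})\Big\}.$$
Since $D_s$ is finite at each source, $b_j<+\infty$. If no source can
reach $j$, then $b_j=-\infty$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:net} and~\ref{as:time}, Policy~\ref{pol} has
the following properties, however the permitted transitions are chosen.
\begin{enumerate}
\item[i)] \emph{Attractiveness.} From any state, with no injections, an
admissible state is reached in finitely many transitions.
\item[ii)] \emph{Shortest path.} Let a token be injected at any node $i$
in an admissible state $x$. It is the only token to move. It follows a
shortest path $p$ from $i$ to a node $j$ where it stops or leaves, and
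the new state $x+e_j$ is admissible. If $j$ is a sink, then
$L(p)=x_i=D_i$, so $j$ is a closest sink.
\item[iii)] \emph{Finite transient.} From an admissible state $x(0)$,
under any sequence of injections at the sources, the number of lost
tokens is at most
$$B=\sum_{j\in\mathcal N}\max\{0,\ b_j-x_j(0)\}<+\infty.$$
\end{enumerate}
Hence, from any initial state, all but finitely many of the tokens
injected at the sources reach a closest sink by a shortest path, and the
state between injections is eventually constant.\qed
\end{theorem}

Part~ii) is \cite[Theorem~4]{RPB}, together with the well-posedness and
invariance in \cite[Theorem~1]{RPB}. Part~i) is \cite[Theorem~3]{RPB}.
The next corollary, which is not needed for Problem~\ref{pr}, expresses
part~iii) in the terms of \cite[Theorem~2]{RPB}.

We call the choice of transitions \emph{deterministic} if it is a fixed
function of the state, and \emph{stochastic} if it is made independently
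and uniformly among the permitted ones. A \emph{global rest state} is an
admissible state in which the rule in use cannot lose a token injected at
any source. Let $V(x)=\sum_i x_i$.

\begin{corollary}[Rest states]\label{cor}
In the setting of part~iii):
\begin{enumerate}
\item[a)] Under a fixed sequence of injections that uses every source
infinitely often, a global rest state is reached with deterministic
choices, and almost surely with stochastic ones. With one source and
deterministic choices, $B$ injections suffice.
\item[b)] If every node can reach a sink, and $\bar\gamma\ge0$ is an
upper bound on the arc costs, then
\begin{equation}\label{eq:old}
B\le\bar\gamma\,n(n-1)/2-V(x(0)).
\end{equation}
\item[c)] For suitable injections and choices, the first $B$ tokens are
all lost. So the bound $B$ cannot be lowered.\qed
\end{enumerate}
\end{corollary}

\begin{remark}[Arcs leaving a sink]\label{rem:sinks}
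Such arcs are allowed in \cite{RPB}, provided that no path between sinks
is negative. No token uses them, and cutting an outgoing path at its
first sink then neither lengthens it nor makes it infeasible. So deleting
them changes neither the dynamics nor the optimal outgoing lengths. If
they are kept, and the admissibility inequalities are imposed on them
too, parts~ii) and~iii) hold with the same proofs. Part~i) can only
concern the other arcs, since a sink has no token to send.
\end{remark}

\begin{remark}[Dynamic networks]
The initial state is arbitrary. Hence Theorem~\ref{th:main} applies anew
after any change of the network that preserves Assumption~\ref{as:net}.
\end{remark}

\section{The constrained problem}\label{sec:con}

A token now remembers the secondary cost $c$ that it has paid, and node
$i$ keeps a separate buffer $i^c$, with state $x_i^c$, for each integer
$c$ with $C_{min}\le c\le C_{max}$. Here $C_{min}\le0$ is the least
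secondary cost of a walk. It is finite by Assumption~\ref{as:net}, and it
is zero if all $\sigma_{ij}\ge0$. A token in $i^c$ may cross $(i,j)$ when
the buffer $j^{c+\sigma_{ij}}$ exists and
$$x_i^c-x_j^{c+\sigma_{ij}}>\gamma_{ij}.$$

\subsection{The expanded network model}

As in \cite{RPB}, this is Policy~\ref{pol} on the network $\mathcal G_E$
whose nodes are the buffers and whose arcs are the pairs
$(i^c,j^{c+\sigma_{ij}})$, with cost $\gamma_{ij}$. Its sources are the
$s^0$ with $s\in\mathcal S$, and its sinks are the $t^c$ with
$t\in\mathcal T$. A buffer from which no sink can be reached within the
budget needs no special treatment, because Theorem~\ref{th:main} allows
such nodes.

\begin{theorem}\label{th:con}
In a constrained system satisfying Assumptions~\ref{as:net}
and~\ref{as:time}, Theorem~\ref{th:main} holds for $\mathcal G_E$.
Moreover, a shortest outgoing path of $\mathcal G_E$ from a source $s^0$
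corresponds to a shortest feasible outgoing path of $\mathcal G$ from
$s$. Hence, from any initial state, all but finitely many of the tokens
injected at the sources follow such a path.\qed
\end{theorem}

\section{Illustrative examples}\label{sec:ex}

\subsection{Example 1: counting the lost tokens}

The small network of \cite{RPB} has source $1$ and sink $5$. The pair
$(\gamma,\sigma)$ equals $(1,1)$ on the arcs $1\to2$, $2\to3$ and
$3\to4$, it equals $(3,1)$ on $2\to4$, and it equals $(0,0)$ on $4\to5$.
Start from $x(0)=0$. Without the constraint, $b=(3,2,1,0,0)$ and $B=6$.
With $C_{max}=2$, the reachable buffers are $1^0,2^1,3^2,4^2,5^2$, on
which $b=(4,3,3,0,0)$, so $B=10$. These are the numbers of lost tokens
found by simulation in \cite{RPB}. Note that $3^2$ cannot reach a sink.

\subsection{Example 2: a dead end}

Take a source $s$, a sink $t$, a third node $u$, and two arcs, with
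$\gamma_{st}=5$ and $\gamma_{su}=1$. All the assumptions of \cite{RPB}
hold. We write a state as $(x_s,x_u)$.

The state $(0,M)$ is admissible for every $M\ge0$. So the admissible set
is infinite and $V$ is unbounded on it, contrary to
\cite[Lemma~2 and Theorem~1]{RPB}. For $M\ge5$, the first $B=5$ tokens
are lost, while the right side of \eqref{eq:old} is $15-M$. Thus the
first hypothesis of Corollary~\ref{cor}b) cannot simply be dropped. Nor
can the second: for two arcs of cost $\bar\gamma=-1$ into one sink, and
$x(0)=D$, the right side of \eqref{eq:old} is $-1$.

From $(5,0)$ the state moves to $(4,1)$ and then to $(3,2)$, with $V$
constant. So the convergence of $V$ does not by itself prove
attractiveness.

In the state $(5,4)$, a new token may take either arc. With stochastic
choices, any number of tokens may leave before the last one is lost. This
is why, for general choices, $B$ bounds the number of losses and not the
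time of the last one.

\section{Conclusion}\label{sec:end}

We have reproved the optimality of the threshold policy of \cite{RPB}
under Assumptions~\ref{as:net} and~\ref{as:time}, with and without the
path constraint. The proof follows the height of one token. It treats
negative costs, several sources and sinks, dead ends and arbitrary
choices together, and it gives the exact worst-case number of lost tokens
from each admissible state.

\appendix

{\bf Proof of Lemma~\ref{lem}.}
A token keeps its height while it waits. When it crosses $(i,j)$, it goes
from height $x_i$ to height $x_j+1$, so by \eqref{eq:rule} it falls by at
least $\gamma_{ij}$. Summing along $p$ gives \eqref{eq:fall}. Summing
$x_k-x_l\le\gamma_{kl}$ along any walk from $i$ to $j$ gives the first
inequality in \eqref{eq:adm}, and letting $j$ range over the sinks gives
the second.\qed

\medskip
{\bf Proof of Theorem~\ref{th:main}.}
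\emph{Part i).} Let $y$ be the initial state, and define the \emph{floor}
$$\ell_i=\min_{k\in\mathcal N}\,(d_{ik}+y_k).$$
It is finite, $\ell_i\le y_i$, and $\ell_i\le\gamma_{ij}+\ell_j$ on every
arc. The inequality $x\ge\ell$ is preserved, because a transition along
$(i,j)$ lowers only $x_i$, and lowers it to
$$x_i-1\ge\gamma_{ij}+x_j\ge\gamma_{ij}+\ell_j\ge\ell_i.$$
So only the finitely many tokens that start above the floor can move, and
they stay above it. Each of them returns to a node only at a lower
height, and therefore moves finitely many times.

\emph{Part ii).} While the new token is at a node $k$, its height is
$x_k+1$ and the state is $x+e_k$. As $x$ is admissible, only arcs leaving
$k$ can be permitted, so no other token moves. The token cannot return to
$k$, as its height would be the same. Hence it follows a path $p$ to some
node $j$, after which no transition is permitted. By \eqref{eq:fall} and
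\eqref{eq:adm},
$$L(p)\le x_i-x_j\le d_{ij},$$
so $p$ is a shortest path. If $j$ is a sink, then
$L(p)\le x_i\le D_i\le L(p)$.

\emph{Part iii).} By part~ii), the states between injections are
admissible, and a lost token never moves again. By \eqref{eq:adm}, a
token injected at $s$ starts at height at most $D_s+1$. If it is lost at
$j$, its height there is at most $D_s+1-d_{sj}$ by \eqref{eq:fall}. This
height is the new value of $x_j$, so it is also at most $D_j$. The tokens
lost at $j$ thus occupy distinct heights $h$ with
$x_j(0)<h\le b_j$.\qed

\medskip
{\bf Proof of Corollary~\ref{cor}.}
\emph{Part a).} The state between injections is eventually a constant
$\bar x$, in which each source receives infinitely many tokens and none
is lost. A deterministic rule always repeats these paths, so $\bar x$ is
a global rest state. With one source, this applies as soon as one token
is not lost, and at most $B$ tokens precede that one. For the stochastic
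rule, fix a state in which a token from some source can be lost. Each
injection there is lost with the same positive probability, so remaining
in that state forever has probability zero. There are only countably many
states.

\emph{Part b).} Since $b\le D$ and $x(0)\le D$, we have
$B\le\sum_jD_j-V(x(0))$. Number the nodes $0,\dots,n-1$ in order of the
least number of arcs that they need to reach a sink. Node $r$ needs at
most $r$ arcs, because the other nodes on such a path have smaller
numbers. So $D_r\le r\bar\gamma$, and \eqref{eq:old} follows by summing.

\emph{Part c).} Keep losing tokens until no source and no choices allow a
further loss, and let $x$ be the state reached. It suffices to show that
$x\ge b$. Fix a source $s$ and a node $j$ with $d_{sj}$ finite. By
Theorem~\ref{th:main}, $x_s=D_s$, so $x_j\ge D_s-d_{sj}$ by
\eqref{eq:adm}. If equality holds, then $x_k-x_l=\gamma_{kl}$ on every
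arc of a shortest path from $s$ to $j$. A new token can follow this path
and must then go on to a sink, so $x_j\ge D_j$ by \eqref{eq:fall}. In
either case $x_j\ge\min\{D_j,\,1+D_s-d_{sj}\}$. Now maximize over
$s$.\qed

\medskip
{\bf Proof of Theorem~\ref{th:con}.}
Dropping the superscripts preserves lengths. It maps the walks of
$\mathcal G_E$ from $s^0$ bijectively onto the feasible walks of
$\mathcal G$ from $s$, and it maps circuits to closed walks. So each
source of $\mathcal G_E$ can reach a sink, each circuit of $\mathcal G_E$
is positive, and Theorem~\ref{th:main} applies. A shortest outgoing path
from $s^0$ is mapped to a shortest feasible outgoing walk from $s$. This
walk is a path: deleting a circuit would shorten it without increasing
the secondary cost paid up to any remaining node.\qed

\end{document}
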